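# A Feasible Large Neighborhood Predictor-Corrector IPM for LO with Square-Root-of-Rank Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear optimization (LO) problem with $n$ variables and $m<n$ independent equations, and put $d=\min\{m,n-m\}$. Suppose that a strictly feasible point with duality gap $n$ is given in a fixed large neighborhood of the central path. The self-regular predictor-corrector method of Salahi and Terlaky reduces the gap to $\epsilon$ in $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ iterations and converges quadratically. Later interior point methods (IPMs) replaced the factor $\sqrt n\log n$ by $\sqrt n$, or by the square root of the rank times a power of $\log n$. We give a deterministic large neighborhood predictor-corrector method that needs

$$\mathcal O\left(\sqrt d\,\log\frac n\epsilon\right)$$

iterations, with no further logarithmic factor. The gap converges to zero Q-quadratically, without any nondegeneracy assumption. An iteration consists of two Newton steps and costs $\mathcal O(nd^2)$ exact arithmetic operations, after a one-time reformulation if $d<m$. This cost includes the $\mathcal O(d)$ matrix-vector products that determine the right hand side of the corrector. The method keeps each complementarity product approximately above a multiple of its leverage score.

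**Keywords:** Linear Optimization, Predictor-Corrector Method, Large Neighborhood, Leverage Scores, Polynomial Complexity, Quadratic Convergence.

## 1 Introduction

The number of Newton steps that an IPM needs has been a central question in LO from Karmarkar's work [9] onwards. We study it for the pair

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. Since $s$ determines $y$, we usually omit $y$. We write $\mathcal F^0$ for the set of feasible pairs $(x,s)>0$, and we assume that a point $(x^0,s^0)\in\mathcal F^0$ is given. With $\mu_g=x^Ts/n$, the usual large neighborhood of the central path is

$$\mathcal N_\infty^-(\rho)=\{(x,s)\in\mathcal F^0:\ x_is_i\ge(1-\rho)\mu_g\ \text{ for all } i\},\qquad 0<\rho<1.$$

The bounds in this section refer to a suitably centered starting point with $\mu_g=1$.

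The predictor-corrector method of Mizuno, Todd and Ye [12] takes $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations in a small neighborhood and converges quadratically [20]. In large neighborhoods, Peng, Terlaky and Zhao [14] obtained $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ iterations and quadratic convergence with a self-regular proximity function. Salahi and Terlaky [17] analyzed an adaptive family of such methods, whose best member has the same bound. Ai and Zhang [1] removed the factor $\log n$ by treating the products that lie below their target separately. Potra [15] combined the resulting bound with quadratic convergence for sufficient complementarity problems that have a strictly complementary solution.

A second line of work replaces $n$ by the rank. The universal barrier of Nesterov and Nemirovskii [13] gives the factor $\sqrt m$, but its evaluation requires volume computations. Vaidya and Atkinson [19] obtained the factor $(mn)^{1/4}$, and Anstreicher [2] did so with $\mathcal O(nm^2)$ operations per iteration. Lee and Sidford [11] reached $\sqrt m$ up to powers of $\log n$ by means of Lewis weights, and van den Brand, Lee, Sidford and Song [3] gave a primal-dual method of this kind. Song and Zhang [18] recently lowered the parameter of the Lee–Sidford barrier from $\mathcal O(m\log^5n)$ to $\mathcal O(m\log^2n)$, which corresponds to the factor $\sqrt m\log n$.

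In this paper we prove the bound $\mathcal O(\sqrt d\log\frac n\epsilon)$, where $d=\min\{m,n-m\}$, for a quadratically convergent predictor-corrector method. It may start anywhere in $\mathcal N_\infty^-(\rho)$, for fixed $\rho$, and its iterates stay in a fixed neighborhood of this type. The bound improves that of [17] by the factor $\sqrt{n/d}\,\log n$. It has the order of the bounds in [1, 15] when $d$ is proportional to $n$, and a smaller order whenever $d=o(n)$. It also removes the extra logarithms of [3, 11, 18], so the rate of the universal barrier is attained with the work per iteration of [2].

The idea of comparing the products $x_is_i$ with leverage scores comes from [3, 11]. There the products follow a smooth weight function, and the smoothing costs logarithmic factors. We impose only an inequality, of the one-sided kind used to approximate John ellipsoids [4, 10]. A large neighborhood has room for any surplus, so the corrector never has to remove weight. We measure the violation of the inequality by the distance from the primal-dual Dikin ellipsoid to an ellipsoid inscribed in the dual feasible region. The main step of the proof shows that a Newton step with a suitable nonnegative right hand side contracts this distance by a factor close to $1/\sqrt2$. Small products are handled by the positive-part term of Ai and Zhang [1]. As in [17], the predictor chooses between an ambitious step and a guaranteed one.

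Our result is a bound on the number of Newton steps, and we claim no record in total running time. The randomized methods of [3, 11] have cheaper iterations. Jiang, Kyng and Zöcklein [8] need only $\mathcal O(\log\frac n\epsilon)$ outer iterations. In place of Newton steps, each of these inverts a matrix and then solves a nonlinear recentering equation in expected time $n^2$, up to logarithms. Our corrector also has an inner loop. It makes $\mathcal O(d)$ matrix-vector products, does not use the objective function, and has the same order of cost as forming the normal equations by ordinary matrix multiplication.

Section 2 expresses the Newton direction in a convenient basis. Section 3 defines the neighborhood and constructs the right hand side of the corrector. Section 4 states the algorithm and proves the iteration bound, and Section 5 proves quadratic convergence. Section 6 contains closing remarks.

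We use the following notation. Products, quotients, square roots, absolute values and positive parts $(\cdot)_+$ of vectors are componentwise, and $e$ is the all-one vector. The columns of $A$ are $a_1,\dots,a_n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Operation counts refer to exact real arithmetic with square roots.

## 2 IPMs and Leverage Scores

Let $(x,s)\in\mathcal F^0$, $\mu>0$ and $w=xs/\mu$. All our search directions solve a Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu r. \tag{1}$$

The choice $r=-w$ gives the affine scaling direction.

**Definition 2.1** *A frame of $(x,s,\mu)$ is a family $u_i=Ta_i/s_i$, $i=1,\dots,n$, where $T\in R^{m\times m}$ is nonsingular and*

$$\sum_i w_iu_iu_i^T=I. \tag{2}$$

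*We write $\ell=\max_i\|u_i\|$.*

Let $H=A\,\mathrm{diag}(x/s)A^T$. Condition (2) says that $THT^T=\mu I$. Hence a frame is unique up to an orthogonal transformation. It can be computed from a Cholesky factorization of $H$ in $\mathcal O(nm^2)$ operations. The numbers

$$\sigma_i=\frac{x_i}{s_i}\,a_i^TH^{-1}a_i=w_i\|u_i\|^2$$

are the *leverage scores*. By (2) they lie in $[0,1]$ and sum to $m$.

**Lemma 2.2** *For every $f\in R^n$,*

$$\Big\|\sum_if_iu_i\Big\|\le\Big\|\frac f{\sqrt w}\Big\|,\qquad \Big\|\sum_if_iu_iu_i^T\Big\|_F\le\ell\,\Big\|\frac f{\sqrt w}\Big\|.$$

*If $|f|\le\lambda$, then also $\|\sum_if_iu_iu_i^T\|_F\le\|\sum_i\lambda_iu_iu_i^T\|_F$.*

**Proof:** Put $z=\sum_if_iu_i$ and $Y=\sum_if_iu_iu_i^T$. By (2),

$$\sum_iw_i(u_i^Tz)^2=\|z\|^2,\qquad \sum_iw_i(u_i^TYu_i)^2\le\ell^2\sum_iw_i\|Yu_i\|^2=\ell^2\|Y\|_F^2.$$

The first two claims follow by applying the Cauchy–Schwarz inequality to $\|z\|^2=\sum_if_iu_i^Tz$ and $\|Y\|_F^2=\sum_if_iu_i^TYu_i$. The last one follows from $\|Y\|_F^2=\sum_{i,j}f_if_j(u_i^Tu_j)^2$. □

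**Lemma 2.3** *Let $(\Delta x,\Delta y,\Delta s)$ solve (1). Put $\xi=\Delta x/x$, $\eta=\Delta s/s$ and $z=\sum_ir_iu_i$. Then*

$$\eta_i=u_i^Tz,\qquad \|\sqrt w\,\eta\|=\|z\|,\qquad \xi=r/w-\eta.$$

*The point $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ satisfies*

$$\frac{x^+s^+}{\mu}=\big(w(e-\eta)+r\big)(e+\eta),\qquad (x^+)^Ts^+=x^Ts+\mu\,e^Tr. \tag{3}$$

**Proof:** The second equation of (1) gives $\eta_i=u_i^Tz'$ with $z'=-T^{-T}\Delta y$. The first gives $\sum_iw_i\xi_iu_i=0$, and the third gives $w(\xi+\eta)=r$. Thus $z=\sum_iw_i\eta_iu_i=z'$ by (2). The other statements follow from (2), from $x^+s^+=xs(e+\xi)(e+\eta)$, and from $\Delta x^T\Delta s=0$. □

## 3 Properties of the Proximity Measures and the Neighborhood

We fix

$$\tau=10^{-2},\qquad\beta=10^{-4},\qquad\theta=\frac\beta{\sqrt m},\qquad\nu_*=10^6m,$$

and a number $0<\gamma\le\frac14$. These values are chosen to make the estimates easy to check. The neighborhood also depends on a parameter $\nu\ge\nu_*$, which plays the role that $n$ has in the classical analysis.

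A *certificate* for $(x,s,\mu)$ is a pair $(Z,\zeta)$, with $Z\in R^{m\times m}$ symmetric and $\zeta\in R^m$, such that

$$u_i^T(I-Z)u_i\le1+2u_i^T\zeta,\qquad i=1,\dots,n. \tag{4}$$

Our first proximity measure is

$$\delta(x,s,\mu)=\min\{\|Z\|_F+3\|\zeta\|:\ (Z,\zeta)\text{ is a certificate}\}.$$

The minimum exists because $(I,0)$ is a certificate, and it does not depend on the frame. The algorithm never computes it.

To interpret $\delta$, note that in the coordinates of the frame the dual feasible region is $\{z:1+u_i^Tz\ge0\text{ for all }i\}$ and the Dikin ellipsoid is the unit ball. If $\|Z\|<1$, then (4) implies that the ellipsoid with center $\zeta$ and shape matrix $I-Z$ lies in this region. Moreover, $\delta=0$ if and only if $x_is_i\ge\mu\sigma_i$ for all $i$.

The second measure controls the small products. Put

$$\omega=\frac{\gamma\nu}n,\qquad \|f\|_\nu=\max\{\|f\|_\infty,\sqrt\omega\,\|f\|\},\qquad h=\Big(e-\frac{xs}{\gamma\mu_g}\Big)_+,\qquad\Psi_\nu(x,s)=\|h\|_\nu.$$

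The norm $\|f\|_\nu$ is nondecreasing in $|f|$ and in $\nu$, and

$$\|e\|_\nu=\max\{1,\sqrt{\gamma\nu}\}\le\tfrac12\sqrt\nu. \tag{5}$$

Unless another value is specified, we take $\mu=x^Ts/\nu$. Then $e^Tw=\nu$ and $h=(e-w/\omega)_+$. The neighborhood and its inner part are

$$\begin{aligned}\mathcal N(\nu)&=\{(x,s)\in\mathcal F^0:\ \delta(x,s,x^Ts/\nu)\le\tau,\ \ \Psi_\nu(x,s)\le\beta\},\\ \mathcal N_0(\nu)&=\{(x,s)\in\mathcal F^0:\ \delta(x,s,x^Ts/\nu)\le0.85\,\tau,\ \ \Psi_\nu(x,s)\le\beta/2\}.\end{aligned}$$

**Proposition 3.1** *We have $\mathcal N(\nu)\subseteq\mathcal N_\infty^-(1-\gamma/2)$. The set $\mathcal N(\nu)$ contains every $(x,s)\in\mathcal F^0$ with*

$$x_is_i\ge x^Ts\,\max\Big\{\frac\gamma n,\frac{\sigma_i}\nu\Big\},\qquad i=1,\dots,n. \tag{6}$$

*In particular, $\mathcal N_\infty^-(1-\gamma)\subseteq\mathcal N(\nu)$ if $\nu\ge n/\gamma$.*

**Proof:** The inequality $\Psi_\nu\le\beta$ implies $xs\ge(1-\beta)\gamma\mu_ge$. Under (6) both measures vanish. The last claim follows from $\sigma_i\le1$. □

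The lower bounds in (6) add up to less than a third of the gap, and there are no upper bounds. In this sense $\mathcal N(\nu)$ is a large neighborhood. For $\nu<n/\gamma$ it need not contain all of $\mathcal N_\infty^-(1-\gamma)$, or even the central path. The algorithm starts with $\nu\ge n/\gamma$ and lowers $\nu$ gradually to $\nu_*$.

**Lemma 3.2** *Let $\mu>0$ be arbitrary and let $\delta=\delta(x,s,\mu)\le\tau$.*

*(a) We have $\ell\le1.01$.*

*(b) For every $\mu'>0$, we have $\delta(x,s,\mu')\le\delta+\sqrt m\,(1-\mu/\mu')_+$.*

*(c) If $(x',s',\mu')$ has a frame with $\|u_i'-u_i\|\le\varepsilon\le\tau$ for all $i$, then $\delta(x',s',\mu')\le\delta+3\varepsilon\sqrt m$.*

**Proof:** Let $(Z,\zeta)$ be an optimal certificate.

(a) If $\|u_i\|\ge1$, then (4) gives $(1-\|Z\|-2\|\zeta\|)\|u_i\|^2\le1$. Hence $\|u_i\|^2\le1/(1-\tau)$.

(b) Put $t=1-\mu/\mu'$. The vectors $u_i/\sqrt{1-t}$ form a frame of $(x,s,\mu')$. If $t\le0$, then $(Z,\zeta/\sqrt{1-t})$ is a certificate for it. If $t>0$, then $(tI+(1-t)Z,\sqrt{1-t}\,\zeta)$ is one.

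(c) The gradient of $u\mapsto u^T(I-Z)u-2u^T\zeta$ has norm less than $3$ on the ball $\|u\|\le1.02$. The value of this function at $u_i'$ is therefore at most $1+3\varepsilon$. With $t=3\varepsilon/(1+3\varepsilon)$, the pair $(tI+(1-t)Z,(1-t)\zeta)$ is a certificate for $(x',s',\mu')$. □

The next lemma describes the effect of a Newton step. It needs no bound on $\lambda/w$, so a single step may multiply a small product by a very large factor.

**Lemma 3.3** *In Lemma 2.3 let $r=\lambda+f$ with $\lambda\ge0$, and put $\Lambda=\sum_i\lambda_iu_iu_i^T$. Assume that $(x^+,s^+)>0$ and $\max\{1,\ell\}\|z\|\le\kappa<1$. Define*

$$M=\sum_i\frac{w_i(1-\eta_i)+r_i}{1+\eta_i}\,u_iu_i^T.$$

*(a) We have $\|\eta\|_\infty\le\kappa$ and $\|(e-h)\eta\|_\nu\le\kappa$.*

*(b) We have $M=I+\Lambda+F$, where*

$$\|F\|_F\le\frac{\ell\,\|f/\sqrt w\|+2\kappa+\kappa\|\Lambda\|_F}{1-\kappa}.$$

*(c) If $(I-E,\zeta)$ is a certificate for $(x,s,\mu)$, then*

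$$\delta(x^+,s^+,\mu)\le\|I-EM\|_F+\|M\|\,\|\zeta-z\|^2+3\|M\|^{1/2}\|\zeta-z\|.$$

**Proof:** (a) First, $|\eta_i|\le\ell\|z\|\le\kappa$. Next, $1-h_i=\min\{1,w_i/\omega\}\le\sqrt{w_i/\omega}$. Hence $\sqrt\omega\,\|(e-h)\eta\|\le\|\sqrt w\,\eta\|=\|z\|\le\kappa$.

(b) By (2), the identity holds with

$$F=\sum_i\frac{f_i-2w_i\eta_i-\lambda_i\eta_i}{1+\eta_i}\,u_iu_i^T.$$

Apply the second inequality of Lemma 2.2 to the terms with $f_i$ and $w_i\eta_i$, using $\ell\|\sqrt w\,\eta\|\le\kappa$. Apply the third inequality to the terms with $\lambda_i\eta_i$.

(c) By (3), $M$ is positive definite and the vectors $u_i^+=M^{-1/2}u_i/(1+\eta_i)$ form a frame of $(x^+,s^+,\mu)$. Put $\zeta'=\zeta-z$ and $t_i=u_i^T\zeta$, so that $u_i^T\zeta'=t_i-\eta_i$. Then

$$u_i^T(E-\zeta'\zeta'^T)u_i\le1+2t_i-(t_i-\eta_i)^2=(1+\eta_i)^2+2(1+\eta_i)u_i^T\zeta'-t_i^2.$$

Drop the term $-t_i^2$ and divide by $(1+\eta_i)^2$. This shows that

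$$Z^+=I-M^{1/2}EM^{1/2}+M^{1/2}\zeta'\zeta'^TM^{1/2},\qquad\zeta^+=M^{1/2}\zeta'$$

is a certificate for $(x^+,s^+,\mu)$. The symmetric matrix $I-M^{1/2}EM^{1/2}$ has the same eigenvalues as $I-EM$. By Schur's inequality its Frobenius norm is at most $\|I-EM\|_F$, and the claim follows. □

We now construct the vector $\lambda$ of the corrector. Define

$$v_i=\|u_i\|^2-1,\qquad G_{ij}=(u_i^Tu_j)^2+2u_i^Tu_j.$$

With $\Lambda=\sum_i\lambda_iu_iu_i^T$ and $p=\sum_i\lambda_iu_i$, we have

$$(G\lambda)_i=u_i^T\Lambda u_i+2u_i^Tp,\qquad\lambda^TG\lambda=\|\Lambda\|_F^2+2\|p\|^2. \tag{7}$$

The following procedure is coordinate ascent, with a rescaling, on $Q(\lambda)=v^T\lambda-\frac12\lambda^TG\lambda$. It is in the spirit of the methods of Hildreth [7] and Gilbert [5].

> **Procedure Lift**
>
> **Input:** a frame $u_1,\dots,u_n$. Set $\lambda=0$.
>
> **while** $\max_i(v-G\lambda)_i>\theta$ **do**
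>
> 1. Let $i$ be the first index attaining the maximum, and increase $\lambda_i$ by $(v-G\lambda)_i/G_{ii}$.
> 2. Multiply $\lambda$ by $v^T\lambda/\lambda^TG\lambda$.
>
> **Output:** $\lambda$, $\Lambda$, $p$.

A selected index has $u_i\ne0$, since $u_i=0$ gives $(v-G\lambda)_i=-1$. Thus $G_{ii}>0$, and step 1 increases $Q$ by more than $\theta^2/(2G_{ii})$. Inductively, $Q(\lambda)>0$ after step 1, so $v^T\lambda>0$. Also $\lambda^TG\lambda\ge\lambda_i^2\|u_i\|^4>0$. Step 2 is therefore well defined, and it maximizes $Q$ on the ray through $\lambda$. At the start and after each pass,

$$\lambda\ge0,\qquad v^T\lambda=\lambda^TG\lambda\ge0. \tag{8}$$

If $G\lambda$ is stored, a pass needs only one column of $G$. This takes one product of the matrix with rows $u_j^T$ with a vector, that is, $\mathcal O(nm)$ operations.

**Definition 3.4** *A point $(x,s)\in\mathcal F^0$ is $\nu$-admissible if, for $\mu=x^Ts/\nu$, we have $\Psi_\nu(x,s)\le\beta$ and $\ell\le1.01$, and Procedure Lift stops within $4\cdot10^4m$ passes with*

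$$\|\Lambda\|_F\le\tau,\qquad\|p\|\le\tau/\sqrt8.$$

Admissibility does not depend on the frame, and it can be tested in $\mathcal O(nm^2)$ operations.

**Lemma 3.5** *Every point of $\mathcal N(\nu)$ is $\nu$-admissible.*

**Proof:** Lemma 3.2(a) gives $\ell\le1.01$, so $G_{ii}<4$. Let $(Z,\zeta)$ be an optimal certificate. Inequality (4) reads $v_i\le u_i^TZu_i+2u_i^T\zeta$. Hence every $\lambda\ge0$ satisfies

$$v^T\lambda\le\langle\Lambda,Z\rangle+2p^T\zeta. \tag{9}$$

By (7) and (9), $Q(\lambda)\le\frac12\|Z\|_F^2+\|\zeta\|^2\le\tau^2/2$. Each pass gains more than $\theta^2/8$, so there are at most $4\tau^2/\theta^2=4\cdot10^4m$ passes.

For the output, (7)–(9) give $\|\Lambda\|_F^2+2\|p\|^2\le\langle\Lambda,Z\rangle+2p^T\zeta$. Completing the squares, we get

$$\|\Lambda-\tfrac12Z\|_F^2+2\|p-\tfrac12\zeta\|^2\le\tfrac14\big(\|Z\|_F^2+2\|\zeta\|^2\big)\le\tfrac14\big(\|Z\|_F+\sqrt2\,\|\zeta\|\big)^2.$$

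Therefore $\|\Lambda\|_F\le\|Z\|_F+\|\zeta\|/\sqrt2\le\tau$. Since $\sqrt8<3$, we also have $\|p\|\le\|Z\|_F/\sqrt8+\|\zeta\|\le\tau/\sqrt8$. □

## 4 An Adaptive Large Neighborhood Leverage PC-IPM

Each iteration begins at an admissible point. The corrector takes a full Newton step into the inner neighborhood, with enough margin to lower $\nu$. The predictor then follows the affine scaling direction. It tries a long step, and uses a default step if the long one fails the admissibility test. We write $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$.

> **Algorithm LV-PC**
>
> **Input:** $(x,s)=(x^0,s^0)\in\mathcal F^0$ and an accuracy $\epsilon>0$.
>
> Set $\gamma=\min\{\frac14,\ \min_ix_is_i/\mu_g\}$ and $\nu=\max\{\nu_*,n/\gamma\}$.
>
> **while** $x^Ts>\epsilon$ **do**
>
> **Corrector step**
>
> 1. Put $\mu=x^Ts/\nu$, compute a frame, and obtain $\lambda$ from Procedure Lift.
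> 2. Solve (1) with $r=\lambda+\omega h$, and replace $(x,s)$ by $(x(1),s(1))$.
> 3. Replace $\nu$ by $\max\{\nu_*,(1-\theta)\nu\}$.
>
> **Predictor step**
>
> 4. Solve (1) with $\mu r=-xs$, and put
> $$\chi=\Big\|\frac{\Delta x\Delta s}{xs}\Big\|_\infty,\qquad\alpha_0=\frac{2\beta}{\sqrt\nu},\qquad\alpha_1=\frac\beta{\beta+\chi\sqrt\nu}.$$
> 5. If $\chi=0$, return the optimal pair $(x(1),s(1))$.
> 6. If $\alpha_1>\alpha_0$ and $(x(\alpha_1),s(\alpha_1))$ is $\nu$-admissible, put $\alpha=\alpha_1$. Otherwise put $\alpha=\alpha_0$.
> 7. Replace $(x,s)$ by $(x(\alpha),s(\alpha))$.

In the predictor step, $x(\alpha)s(\alpha)=(1-\alpha)xs+\alpha^2\Delta x\Delta s$, and the gap is multiplied by $1-\alpha$. For $0\le\alpha\le\alpha_1$ with $\alpha<1$,

$$\Big\|\frac{x(\alpha)s(\alpha)}{(1-\alpha)xs}-e\Big\|_\infty=\frac{\alpha^2\chi}{1-\alpha}\le\frac\beta{\sqrt\nu}. \tag{10}$$

By continuity all these points are strictly feasible. If $\chi=0$, their limit as $\alpha\to1$ is feasible and has gap zero, which justifies step 5.

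### 4.1 The Corrector Step

In the estimate for $\delta$ below, the terms of first order in $\Lambda$ cancel. The main remaining term is about $2\|p\|\le\tau/\sqrt2$, and this gives the contraction.

**Theorem 4.1** *Let $(x,s)$ be $\nu$-admissible, let $(x^+,s^+)$ be the result of the corrector step, and let $\nu^+=\max\{\nu_*,(1-\theta)\nu\}$. Then $(x^+,s^+)\in\mathcal N_0(\nu^+)$, and*

$$(x^+)^Ts^+=(1+t)\,x^Ts\qquad\text{with}\qquad0\le t\le\frac{0.6\,\beta}{\sqrt\nu}.$$

**Proof:** *Feasibility.* Put $f=\omega h$. Since $w\ge(1-\beta)\omega e$,

$$\Big\|\frac f{\sqrt w}\Big\|\le\frac{\sqrt\omega\,\|h\|}{\sqrt{1-\beta}}\le1.001\,\beta.$$

Lemma 2.2 gives $\|z-p\|\le1.001\,\beta$, so $\|z\|\le\tau/\sqrt8+1.001\,\beta\le0.00364$. Thus $\kappa=0.0037$ satisfies $\max\{1,\ell\}\|z\|\le\kappa$, and $\|\eta\|_\infty\le\kappa$. As $r\ge0$, both $s^+=s(e+\eta)$ and $x^+=x(e-\eta+r/w)$ are positive. Hence Lemma 3.3 applies.

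*The gap.* By (3), $t=e^Tr/\nu\ge0$. From $v^T\lambda\ge0$ and $\nu\ge10^6m$ we obtain

$$e^T\lambda\le\sum_i\lambda_i\|u_i\|^2=\operatorname{tr}\Lambda\le\tau\sqrt m\le0.1\,\beta\sqrt\nu.$$

Also $e^Tf\le\omega\sqrt n\,\|h\|\le\beta\sqrt{\gamma\nu}\le0.5\,\beta\sqrt\nu$. This proves the bound on $t$.

*The measure $\delta$.* Lemma 3.3(b) gives

$$\|F\|_F\le\frac{0.000102+0.0074+0.000037}{0.9963}\le0.0076,\qquad\|M\|\le1.02.$$

The stopping rule of Procedure Lift says that $u_i^T(I-\Lambda)u_i\le1+\theta+2u_i^Tp$ for all $i$. So $(I-E,\zeta)$ is a certificate for

$$E=\frac{I-\Lambda}{1+\theta},\qquad\zeta=\frac p{1+\theta}.$$

Here $\|\zeta-z\|\le\theta\|p\|+\|z-p\|\le1.01\,\beta$. Since $M=I+\Lambda+F$,

$$(1+\theta)(I-EM)=\theta I+\Lambda^2-(I-\Lambda)F.$$

We have $0\preceq\Lambda\preceq I$, and therefore $\|I-EM\|_F\le\beta+\tau^2+0.0076=0.0078$. By Lemma 3.3(c),

$$\delta(x^+,s^+,\mu)\le0.0078+1.02\,(1.01\beta)^2+3\,(1.01)^2\beta\le0.0082.$$

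The new parameter $\mu^+=(x^+)^Ts^+/\nu^+$ satisfies $\mu/\mu^+\ge(1-\theta)/(1+t)\ge1-\theta-t$. Lemma 3.2(b) now yields

$$\delta(x^+,s^+,\mu^+)\le0.0082+(\theta+t)\sqrt m\le0.0085.$$

*The measure $\Psi$.* Let $\hat w=x^+s^+/\mu$. By (3) and $\lambda\ge0$,

$$\hat w\ge w+f+f\eta-w\eta^2.$$

If $w_i\ge\omega$, then $f_i=0$ and $\hat w_i\ge\omega(1-\eta_i^2)$. If $w_i<\omega$, then $w_i+f_i=\omega$ and $w_i=\omega(1-h_i)$. In both cases

$$(1-\hat w_i/\omega)_+\le\kappa h_i+\kappa(1-h_i)|\eta_i|.$$

The vector $h$ at the new point is

$$h^+=\Big(e-\frac{\hat w}{(1+t)\omega}\Big)_+\le te+\Big(e-\frac{\hat w}\omega\Big)_+.$$

By (5) and Lemma 3.3(a),

$$\|h^+\|_{\nu^+}\le\|h^+\|_\nu\le0.3\,\beta+\kappa\beta+\kappa^2\le0.45\,\beta.$$

Hence $(x^+,s^+)\in\mathcal N_0(\nu^+)$. □

### 4.2 The Predictor Step

We first show that the default step is always safe.

**Theorem 4.2** *Let $(x,s)\in\mathcal N_0(\nu)$, and let $(\Delta x,\Delta s)$ be the affine scaling direction. Then $(x(\alpha_0),s(\alpha_0))\in\mathcal N(\nu)$ for $\alpha_0=2\beta/\sqrt\nu$.*

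**Proof:** The step is the full Newton step for $r=f=-\alpha_0w$, with $\lambda=0$. We have $\|z\|\le\|f/\sqrt w\|=\alpha_0\sqrt\nu=2\beta$. By Lemma 3.2(a) we may take $\kappa=2.02\,\beta$. Both $e+\eta$ and $e+\xi=(1-\alpha_0)e-\eta$ are positive, so Lemma 3.3 applies. It gives $M=I+F$ with $\|F\|_F\le6.1\,\beta$, and $\|M\|\le1.001$.

Let $(Z,\zeta)$ be an optimal certificate and let $E=I-Z$. Then

$$\|I-EM\|_F=\|Z-(I-Z)F\|_F\le\|Z\|_F+6.2\,\beta,\qquad\|\zeta-z\|\le\|\zeta\|+2\beta\le0.0031.$$

The second term in Lemma 3.3(c) is thus at most $0.1\,\beta$, and the third is at most $3\|\zeta\|+6.1\,\beta$. Consequently

$$\delta(x(\alpha_0),s(\alpha_0),\mu)\le0.85\,\tau+12.4\,\beta<\tau.$$

By Lemma 3.2(b), this bound also holds for the new parameter $(1-\alpha_0)\mu$.

By (3), the products divided by the new parameter are

$$w_i^+=w_i\Big(1-\frac{\eta_i(\alpha_0+\eta_i)}{1-\alpha_0}\Big)\ge\omega(1-h_i)(1-3\beta|\eta_i|).$$

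Hence $h^+\le h+3\beta(e-h)|\eta|$. Lemma 3.3(a) gives $\|h^+\|_\nu\le\beta/2+3\beta\kappa\le\beta$. □

We can now prove the iteration bound.

**Theorem 4.3** *Let $(x^0,s^0)\in\mathcal F^0$ and $0<\epsilon<(x^0)^Ts^0$, and let $\gamma$ be as in Algorithm LV-PC. The algorithm returns a feasible pair with $x^Ts\le\epsilon$ after at most*

$$\Big\lceil10^4\sqrt m\,\log\frac n{\gamma m}\Big\rceil+\Big\lceil10^7\sqrt m\,\log\frac{(x^0)^Ts^0}\epsilon\Big\rceil$$

*iterations. All iterates, except an optimal pair returned in step 5, lie in $\mathcal N_\infty^-(1-\gamma/2)$. Each iteration takes two Newton steps and costs $\mathcal O(nm^2)$ operations.*

**Proof:** The starting point is admissible by Proposition 3.1 and Lemma 3.5. Suppose that an iteration begins at a $\nu$-admissible point. By Theorem 4.1 the corrected point lies in $\mathcal N_0(\nu^+)$. If the predictor uses $\alpha_1$, the next point has passed the admissibility test. If it uses $\alpha_0$, the next point is $\nu^+$-admissible by Theorem 4.2 and Lemma 3.5. So the algorithm is well defined. All these points satisfy $\|h\|_\infty\le\beta$, and hence lie in $\mathcal N_\infty^-(1-\gamma/2)$.

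Since $\nu^+\le\nu$, an iteration multiplies the gap by at most

$$\Big(1+\frac{0.6\,\beta}{\sqrt\nu}\Big)\Big(1-\frac{2\beta}{\sqrt{\nu^+}}\Big)\le1-\frac\beta{\sqrt{\nu^+}}.$$

In particular, every iteration reduces the gap. Initially $\nu/\nu_*\le n/(\gamma m)$, so $\nu=\nu_*$ after at most $\lceil\theta^{-1}\log\frac n{\gamma m}\rceil$ iterations. From then on, each iteration multiplies the gap by at most $1-10^{-7}/\sqrt m$. This gives the stated count.

An iteration needs at most three Cholesky factorizations of order $m$, at most two frames, and at most two runs of Procedure Lift. Each run is limited to $4\cdot10^4m$ passes. The total is $\mathcal O(nm^2)$ operations. □

**Corollary 4.4** *Let $d=\min\{m,n-m\}$ and $0<\epsilon\le1$, and let $(x^0,s^0)\in\mathcal N_\infty^-(\rho)$ with $(x^0)^Ts^0=n$. Algorithm LV-PC, with the roles of $x$ and $s$ exchanged if $d<m$, finds a feasible pair with $x^Ts\le\epsilon$ in*

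$$\mathcal O\Big(\sqrt d\,\log\frac n{(1-\rho)\epsilon}\Big)$$

*iterations of $\mathcal O(nd^2)$ operations each. The implied constants are absolute.*

**Proof:** We have $\gamma\ge\min\{\frac14,1-\rho\}$, so Theorem 4.3 settles the case $d=m$. Otherwise compute once, by Gaussian elimination, a matrix $\hat A\in R^{d\times n}$ whose rows span the null space of $A$. A nonnegative pair $(x,s)$ is feasible if and only if $\hat As=\hat As^0$ and $x-x^0$ lies in the range of $\hat A^T$. Equivalently, $(s,x)$ is feasible for the LO pair with data $(\hat A,\hat As^0,x^0)$. The products $x_is_i$ are unchanged, and we apply Theorem 4.3 to this pair. □

**Remark 4.5** The iteration bound holds for any predictor step size $\alpha\ge\alpha_0$ that leads to an admissible point. By Lemma 3.5 this includes every such step that ends in $\mathcal N(\nu)$, so a line search may be added.

## 5 Quadratic Convergence

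We show that near the optimal set the long step is accepted and $1-\alpha_1=\mathcal O(x^Ts)$. Throughout this section $\nu=\nu_*$ and $\mu=x^Ts/\nu_*$. Implied constants may depend on $A$, $b$, $c$ and $\gamma$. In Lemmas 5.1–5.3, $(x,s)\in\mathcal N_0(\nu_*)$ and $\mu$ is below a sufficiently small threshold that depends on the same data. In particular $\omega/2\le w_i\le\nu_*$ and $\|u_i\|\le1.01$.

By the Goldman–Tucker theorem (see [16]), there is an optimal triple $(x^*,y^*,s^*)$ with $x^*+s^*>0$. Let $B=\{i:x_i^*>0\}$ and $N=\{j:s_j^*>0\}$. Orthogonality of $x-x^*$ and $s-s^*$ gives $x^Ts^*+s^Tx^*=x^Ts$. As in Güler and Ye [6], this identity and $xs\ge\frac12\omega\mu e$ imply

$$s_i=\mathcal O(\mu),\quad\frac1{x_i}=\mathcal O(1)\quad(i\in B),\qquad\quad x_j=\mathcal O(\mu),\quad\frac1{s_j}=\mathcal O(1)\quad(j\in N). \tag{11}$$

Let $\mathcal S=\operatorname{span}\{u_i:i\in B\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. Put $H_B=\sum_{i\in B}w_iu_iu_i^T$ and $H_N=I-H_B$.

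**Lemma 5.1** *We have $H_B=\Pi+\mathcal O(\mu^2)$, and $\Pi u_j=\mathcal O(\mu)$ for $j\in N$.*

**Proof:** Take $q\in\operatorname{span}\{a_i:i\in B\}$ and put $z=T^{-T}q$. Then

$$z^TH_Bz=\frac1\mu\sum_{i\in B}\frac{x_i}{s_i}(a_i^Tq)^2,\qquad z^TH_Nz=\frac1\mu\sum_{j\in N}\frac{x_j}{s_j}(a_j^Tq)^2.$$

For such $q$ we have $\|q\|^2=\mathcal O(\sum_{i\in B}(a_i^Tq)^2)$. Hence (11) gives $z^TH_Nz\le\mathcal O(\mu^2)\,z^TH_Bz$. Thus $z^TH_Bz\ge(1-\mathcal O(\mu^2))\|z\|^2$ on a subspace of dimension $\dim\mathcal S$.

The matrix $H_B$ has range $\mathcal S$ and satisfies $0\preceq H_B\preceq I$. By the Courant–Fischer theorem its nonzero eigenvalues lie in $[1-\mathcal O(\mu^2),1]$, which proves the first claim. The second follows from

$$\sum_{j\in N}w_j\|\Pi u_j\|^2=\operatorname{tr}(\Pi H_N\Pi)=\operatorname{tr}(\Pi-H_B)=\mathcal O(\mu^2).\qquad\square$$

The next estimate is essentially that of Ye, Güler, Tapia and Zhang [20]. We include a proof in our notation.

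**Lemma 5.2** *For the affine scaling direction, $\xi_i=\mathcal O(\mu)$ for $i\in B$ and $\eta_j=\mathcal O(\mu)$ for $j\in N$. Consequently $\chi=\mathcal O(\mu)$.*

**Proof:** Here $\xi+\eta=-e$ and $z=-z_B-z_N$, where $z_B=\sum_{i\in B}w_iu_i$ and $z_N=\sum_{j\in N}w_ju_j$. By Lemma 2.2, $\|z\|$ and $\|z_B\|$ are at most $\sqrt{\nu_*}$. Since $Ax=Ax^*$,

$$z_N=\frac1\mu\,T\sum_{j\in N}x_ja_j=\frac1\mu\,T\sum_{i\in B}(x_i^*-x_i)a_i\in\mathcal S.$$

Therefore $z_N=\Pi z_N=\mathcal O(\mu)$ by Lemma 5.1. Also $z\in\mathcal S$, so $\eta_j=(\Pi u_j)^Tz=\mathcal O(\mu)$ for $j\in N$.

For $i\in B$ we have $s_i=a_i^T(y^*-y)$. The vector $z^*=\Pi T^{-T}(y^*-y)\in\mathcal S$ thus satisfies $u_i^Tz^*=1$ for all $i\in B$, and so $z_B=H_Bz^*$. Lemma 5.1 gives first $z^*=\mathcal O(1)$ and then $z_B=z^*+\mathcal O(\mu^2)$. Hence $\eta_i=-1+\mathcal O(\mu)$, that is, $\xi_i=\mathcal O(\mu)$. Finally, $\chi=\|\xi\eta\|_\infty$, and in each product one factor is $\mathcal O(\mu)$ while the other is bounded. □

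**Lemma 5.3** *If $\chi>0$, then $(x(\alpha_1),s(\alpha_1))\in\mathcal N(\nu_*)$.*

**Proof:** Write $\alpha=\alpha_1$, $\vartheta=\beta/\sqrt{\nu_*}$ and $\mu^+=(1-\alpha)\mu$. By (10), the new point is strictly feasible, and its products divided by $\mu^+$ are $w_i^+=\phi_iw_i$, where

$$\phi_i=\frac{(1+\alpha\xi_i)(1+\alpha\eta_i)}{1-\alpha},\qquad|\phi_i-1|\le\vartheta.$$

Thus $h^+\le h+\vartheta e$, and (5) gives $\|h^+\|_{\nu_*}\le\beta$.

To bound $\delta$, we construct a frame of the new point that is close to the old frame. The matrix $I-\alpha\Pi$ is nonsingular. Put

$$\tilde u_i=\frac{(I-\alpha\Pi)u_i}{1+\alpha\eta_i},\qquad\tilde M=\sum_iw_i^+\tilde u_i\tilde u_i^T.$$

Then $u_i^+=\tilde M^{-1/2}\tilde u_i$ is a frame of $(x(\alpha),s(\alpha),\mu^+)$. By Lemmas 5.1 and 5.2,

$$\tilde u_i=\frac{1+\alpha\xi_i}{\phi_i}\,u_i=\frac{u_i}{\phi_i}+\mathcal O(\mu)\quad(i\in B),\qquad\tilde u_j=u_j+\mathcal O(\mu)\quad(j\in N).$$

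It follows that

$$\tilde M=\sum_{i\in B}\phi_i^{-1}w_iu_iu_i^T+\sum_{j\in N}\phi_jw_ju_ju_j^T+\mathcal O(\mu).$$

By (2), $\|\tilde M-I\|\le\vartheta/(1-\vartheta)+\mathcal O(\mu)$. For small $\mu$ we therefore have $\|\tilde M^{-1/2}-I\|\le2\vartheta$ and $\|\tilde u_i-u_i\|\le2\vartheta$ for all $i$. Hence $\|u_i^+-u_i\|\le5\vartheta$, and Lemma 3.2(c) gives

$$\delta(x(\alpha),s(\alpha),\mu^+)\le0.85\,\tau+15\,\vartheta\sqrt m=0.85\,\tau+0.015\,\beta<\tau.\qquad\square$$

**Theorem 5.4** *Run Algorithm LV-PC from any $(x^0,s^0)\in\mathcal F^0$ with $\epsilon=0$, and let $(x^k,s^k)$ be the point after $k$ iterations. Either the algorithm stops at an optimal pair, or $\mu_g^k\to0$ and*

$$\mu_g^{k+1}=\mathcal O\big((\mu_g^k)^2\big).$$

*In the second case the sequence is bounded, and each accumulation point is a strictly complementary optimal pair.*

**Proof:** Suppose that the algorithm does not stop. By the proof of Theorem 4.3, $\mu_g^k\to0$ and eventually $\nu=\nu_*$. By Theorem 4.1, the corrector then takes $(x^k,s^k)$ to a point of $\mathcal N_0(\nu_*)$ with $\mu_g\le2\mu_g^k$. At this point Lemma 5.2 gives

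$$1-\alpha_1\le\chi\sqrt{\nu_*}/\beta=\mathcal O(\mu_g^k).$$

For large $k$ we thus have $\alpha_1>\alpha_0$, and the long step is accepted by Lemmas 5.3 and 3.5. Hence $\mu_g^{k+1}\le2(1-\alpha_1)\mu_g^k=\mathcal O((\mu_g^k)^2)$.

The identity $(x^k)^Ts^0+(s^k)^Tx^0=(x^k)^Ts^k+(x^0)^Ts^0$ shows that the sequence is bounded. The estimates (11) hold throughout $\mathcal N_\infty^-(1-\gamma/2)$. Every accumulation point is therefore feasible, with $x_B>0$, $s_N>0$, $x_N=0$ and $s_B=0$. □

The theorem also applies to the exchanged pair in Corollary 4.4.

## 6 Conclusion

We have given a predictor-corrector IPM for LO that, from a strictly feasible point with gap $n$ in a fixed large neighborhood, needs $\mathcal O(\sqrt{\min\{m,n-m\}}\,\log\frac n\epsilon)$ iterations and converges quadratically. In the bound of [17], the factor $\log n$ disappears and $\sqrt n$ is replaced by the square root of the smaller of the rank and the nullity of $A$.

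The constants in the analysis are large, and we make no claim about practical performance. The corrector uses exact leverage scores and up to $\mathcal O(d)$ matrix-vector products. We do not know whether the same bound can be reached with only one computation of leverage scores and a constant number of linear solves per iteration.
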